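# THE PRICE OF ACCURACY: CONDITIONAL LOWER BOUNDS FOR PREDICTING THE SIZE OF A RANDOM BACKTRACK TREE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen analyzed heuristic sampling on the backtrack tree that lists the independent sets of a random graph with $n$ vertices and edge probability $1/2$. This paper shows how far the accuracy of that prediction can be improved by any algorithm. A root-mean-square error of $n^{-t}$ times the average tree size is attainable in expected time $n^{O(t)}$. Under the randomized exponential time hypothesis, time $n^{\Omega(t)}$ is necessary, both for large constant $t$ and for regularly growing $t\le\lg n$. For large constant $t$, the obstacle persists even if relative error $n^{-t}$ is required on only an arbitrarily small constant fraction of the graphs. The time needed is then $n^{\Omega(\sqrt t)}$ under the same hypothesis, and $n^{\Omega(t)}$ under its gap version.

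**Key words.** heuristic sampling, search tree, cost estimation, random graph, approximate counting, average-case complexity

**AMS subject classifications.** 68Q17, 68Q25, 05C80, 65C05

## 1. Introduction

A prediction of the cost of a tree search is useful only if it is much cheaper than the search. Sampling gives a rough prediction quickly, but every further digit multiplies the number of trials by a hundred. It is natural to ask whether this expense belongs to the sampling method or to the prediction problem itself.

Knuth [13] estimated the size of a backtrack tree from one random path. Chen [2] generalized the method to heuristic sampling, which keeps one representative for each class of nodes defined by a stratifier. His main theoretical example is the tree that lists the independent sets of a random graph with edge probability $1/2$. His Theorem 15 bounds the average variance there by a constant times the square of the average tree size, so that $O(\epsilon^{-2})$ trials give error $\epsilon$. Rasmussen [16] and Dixit and Fürer [5] later gave approximation schemes for this count and for related ones.

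Chen's paper suggests that there is much room for improvement. Its appendix shows that simply announcing the average size has relative error $O(\lg^2 n/n)$. It also exhibits another tree on which a simple stratifier removes the variance altogether. One might therefore hope that a cleverer stratifier would make the random graph estimate accurate beyond every power of $1/n$.

The known lower bounds concern exact answers. Goldreich and Rothblum [8] showed that counting cliques of a fixed size is hard on a specially designed distribution. Boix-Adserà, Brennan, and Bresler [1] proved this for ordinary random graphs, provided that the algorithm fails with at most inverse polylogarithmic probability, and they asked whether more failures can be tolerated. Goldreich [7] simplified their argument for the parity of the count, and Hirahara and Shimizu [10] treated small success probabilities for triangles. These reductions use exact counts or exact residues, which an estimate of the leading digits does not supply.

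We show that the hope is unfounded if the randomized exponential time hypothesis holds. Root-mean-square error $\epsilon=n^{-t}$ then costs $\epsilon^{-\Theta(1)}$, for large constant $t$ and for regularly growing $t\le \lg n$. Thus the exponent 2 of repeated sampling can be improved by a constant factor at most. We also treat estimators that are accurate on only a small constant fraction of the graphs and arbitrarily wrong on the rest. For large constant $t$ they need time $n^{\Omega(\sqrt t)}$ under the same hypothesis, and $n^{\Omega(t)}$ under its gap version. We know of no published lower bound for approximating this count.

We first formulate the problem and describe a test that hides a worst-case clique problem in the leading digits of the tree size. We then analyze the test, obtaining the lower bound for mean-square error. Finally, we show how the hidden clique can be recovered from an estimator that is usually wrong.

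## 2. Problem formulation

The backtrack tree of a graph $G$ has one node for each independent set. The children of a set are obtained by adding a vertex that follows all of its members. We write $\Phi(G)$ for the size of the tree. Let $G_n$ be a random graph of order $n$ with edge probability $1/2$, and put $\mu_n=\mathbf E\Phi(G_n)$ and $\ell=\lceil\lg n\rceil$.

An *estimator* is a randomized algorithm $A$ that reads a graph and writes a number in binary. Its *cost* is its expected running time on $G_n$. It has *accuracy* $\epsilon$ if, for all large $n$,

$$\mathbf E\,(A(G_n)-\Phi(G_n))^2\le\epsilon^2\mu_n^2. \tag{1}$$

We do not require unbiasedness. When it holds, the left side is the average variance studied in [2]. The estimator has *accuracy $\epsilon$ with confidence $\sigma$* if, for all large $n$,

$$\mathbf P\big(|A(G_n)-\Phi(G_n)|\le\epsilon\,\Phi(G_n)\big)\ge\sigma. \tag{2}$$

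Our lower bounds rest on two standard hypotheses about 3-CNF formulas with $m$ clauses.

- **ETH** (randomized form; see [11]). For some $\beta>0$, no algorithm with error probability at most $1/3$ decides satisfiability in time $O(2^{\beta m})$.
- **Gap-ETH** (randomized form; see [4], [14]). For some $\beta,\rho>0$, no such algorithm distinguishes satisfiable formulas from those in which every assignment violates more than $\rho m$ clauses.

We may take $\beta$ and $\rho$ to be rational and at most 1.

It is convenient to restate satisfiability as a clique problem, as in [6]. An *instance* is a graph $H$ on a set $B$ of $b$ vertices, divided into $k\ge2$ nonempty *blocks*, with no edge inside a block. A *solution* is a clique of order $k$. Given a formula, divide its clauses into $k$ groups of at most $\lceil m/k\rceil$. Let each block consist of the assignments to the variables of one group that satisfy that group, and join consistent assignments in different blocks. The blocks have size at most $8^{\lceil m/k\rceil}$, and a solution exists exactly when the formula is satisfiable. A formula that produces an empty block can be rejected at once.

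## 3. Difference probing

Let $H$ be an instance, and put $D=\binom k2$. Add a set $R$ of $n-b$ new vertices to $B$. We build $2^D$ correlated graphs on $B\cup R$, adapting the device used for parity in [1], [7].

For every pair of vertices that is not an edge of $H$, toss one fair coin. For every edge $e$ of $H$, toss two, $y_e^0$ and $y_e^1$. The outcome 1 means that the pair is nonadjacent. Let $x\in\{0,1\}^D$ have one coordinate for each pair of blocks. The graph $G^x$ uses the coin $y_e^{x_{ij}}$ for each edge $e$ of $H$ between blocks $i$ and $j$, and the single coin for every other pair. Each $G^x$ is distributed as $G_n$, whatever $H$ may be. For a function $F$ of graphs, define

$$\Delta F=\sum_x(-1)^{|x|}F(G^x).$$

For $S\subseteq B$, let $a(S)$ be the number of independent subsets of $R$ that have no neighbor in $S$. This number does not depend on $x$. Classifying the independent sets by their intersection with $B$ gives

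$$\Delta\Phi=\sum_{S\subseteq B}\chi(S)a(S),\qquad \chi(S)=\sum_x(-1)^{|x|}\,[S\text{ is independent in }G^x]. \tag{3}$$

Call $S$ a *cover* if it contains an edge of $H$ between every two blocks. If $S$ is not a cover, the indicator in (3) ignores some coordinate of $x$, and so $\chi(S)=0$. Every cover has at least $k$ vertices, and those with exactly $k$ are the solutions. For a solution the alternating sum factors:

$$\chi(S)=\prod_{e\subseteq S}(y_e^0-y_e^1). \tag{4}$$

We call the contribution of the solutions the *signal*,

$$Z=\sum_{S\text{ a solution}}\chi(S)a(S).$$

It vanishes if there is no solution. Otherwise it has terms of size about $n^{-k}\mu_n$, which an accurate estimator should be able to see.

### 3.1. An example

Suppose that $H$ is a single edge $e=uv$. Then $\Delta\Phi=(y_e^0-y_e^1)\,a(\{u,v\})$ consists of the signal alone.

Now let $H$ be a path $u_1u_2u_3v_1$, where subscripts indicate blocks. There is no triangle, but the four vertices form a cover and contribute to (3). The extra vertex reduces the contribution by a factor of only about $n$, and a general instance can have many more than $n$ such covers. We must prevent them from drowning the signal.

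### 3.2. Filtering the covers

For an integer $0\le j\le k$, define

$$\Psi(G)=\sum_{T\subseteq B,\ |T|\le j}\binom{k+j-b}{j-|T|}\,\Phi(G-T), \tag{5}$$

where the upper index of a binomial coefficient may be negative. An independent set with $s$ vertices in $B$ avoids $\binom{b-s}{i}$ sets $T$ of size $i$. By Vandermonde's identity, its total weight in (5) is $\binom{k+j-s}{j}$. Hence

$$\Delta\Psi=\sum_{S\text{ a cover}}\binom{k+j-|S|}{j}\chi(S)a(S). \tag{6}$$

Solutions keep weight 1, and covers of sizes $k+1,\dots,k+j$ disappear. For $s>k+j$, the weight has absolute value

$$\binom{s-k-1}{j}\le\binom{s}{k+j+1}. \tag{7}$$

The coefficient of $\Phi(G-T)$ in (5) is at most $b^{j-|T|}$ in absolute value. Thus both the number of terms and the sum of the absolute coefficients are at most $3b^j$. We will need $j$ to be only a small fraction of $k$, which makes the filter much cheaper than solving the instance. Figure 1 gives the resulting test.

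> **Algorithm DP**
>
> **input:** an instance $H$, an estimator $A$, and integers $n,j$;
>
> **repeat** $10\cdot4^D$ times:
>
> 1. generate the graphs $G^x$ afresh;
> 2. evaluate $\Delta\Psi$ by (5), using $A$ in place of $\Phi$;
> 3. **accept** if the result is at least $\frac12n^{-k-2}\mu_n$ in absolute value;
>
> **reject** if no repetition has accepted.

FIG. 1. *Difference probing.*

## 4. Analysis

We first determine what accuracy is attainable. We then prove lower bounds for requirement (1) and for requirement (2).

### 4.1. Preliminaries

Let $\gamma_s$ be the expected number of independent sets of $G_n$ that contain a given set of $s$ vertices, and put $u_s=\binom ns2^{\binom s2}\gamma_s^2$. The following estimates are proved in the appendix.

**LEMMA 1.** *For all large $n$:*

(a) $\gamma_s\le6\ell^s\mu_n/\binom ns$ *for every $s\le n$.*

(b) $\mu_r\ge\frac12\big((r-\ell)/n\big)^\ell\mu_n$ *for $\ell<r\le n$.*

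(c) $u_s\le36\big(\ell^32^{(s-1)/2}/n\big)^s\mu_n^2$ *for $1\le s\le\ell$, and* $\sum_{s>\ell}u_s\le8\mu_n$.

(d) $n^{(1/2-o(1))\lg n}\le\mu_n\le n^{O(\lg n)}$.

### 4.2. Attainable accuracy

The top levels of the tree predict its size well. This follows from the standard orthogonal decomposition of graph statistics [12]. Let $\omega<2.38$ be the exponent of matrix multiplication.

**THEOREM 2.** *Given an integer $1\le t\le\lg n$, a deterministic estimator attains accuracy $n^{-t}$ at cost $n^{O(t)}$. For fixed $t$, cost $O(n^{2\omega t/3+O(1)})$ suffices.*

*Proof.* Let $\xi_e$ be $1$ for a nonadjacent pair and $-1$ for an adjacent pair. Let $Y_s$ be the sum of $\prod_{e\in F}\xi_e$ over all sets $F$ of pairs that together touch exactly $s$ vertices. The $Y_s$ are orthogonal, and $\mathbf EY_s^2\le\binom ns2^{\binom s2}$.

The indicator that $I$ is independent is $\prod_{e\subseteq I}(1+\xi_e)/2$. Writing $P_i$ for the number of nodes on level $i$ and expanding, we obtain

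$$\Phi=\sum_s\gamma_sY_s,\qquad P_i=2^{-\binom i2}\sum_{s\le i}\binom{n-s}{i-s}Y_s .$$

The second system is triangular, so $P_0,\dots,P_d$ determine $\sum_{s\le d}\gamma_sY_s$. The mean-square error of this estimate is at most $\sum_{s>d}u_s$. Since $2^{\ell-1}<n$, Lemma 1(c) gives

$$\sum_{s>d}u_s\le72(\ell^3/\sqrt n)^{d+1}\mu_n^2+8\mu_n. \tag{8}$$

If $t\le\frac15\lg n$, take $d=5t$. By Lemma 1(d), the right side is $o(n^{-2t}\mu_n^2)$. For larger $t$, traversing the whole tree has cost $n^{O(t)}$.

For fixed $t$, each term $u_s$ with $2t<s\le5t$ is also $o(n^{-2t}\mu_n^2)$, so $d=2t$ suffices. Independent sets of each fixed size $i$ can be counted in time $O(n^{\omega i/3+O(1)})$ [15]. $\square$

Since $Y_0=1$ and $Y_1=0$, the variance of $\Phi(G_n)$ is at most $\sum_{s\ge2}u_s$. Using Lemma 1(c) for $s\le5$ and (8) for the rest, we obtain by Chebyshev's inequality

$$\mathbf P\big(|\Phi(G_n)-\mu_n|>\mu_n/2\big)=O(\ell^6/n^2). \tag{9}$$

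Lemma 19 of [2] gives this with $\ell^4$ in place of $\ell^6$.

### 4.3. Correctness of difference probing

**LEMMA 3.** *Fix $0<\delta\le1/10$, and let $n$ be large. Suppose that*

$$4/\delta\le k\le\delta\lg n,\qquad b\ell\le n^\delta,$$

*and that $\mathbf E|A(G_r)-\Phi(G_r)|\le n^{-2k}\mu_n$ for $n-k\le r\le n$. Then DP with $j=\lceil4\delta k\rceil$ decides whether $H$ has a solution, with error probability at most $1/10$. It calls $A$ at most $30\cdot2^{2k^2}b^{5\delta k}$ times.*

*Proof.* We have $j\le5\delta k<k$, which gives the number of calls. We also have $8^D\le n^{3\delta k/2}$. Put $a_0=n^{-k-2}\mu_n$, and consider one repetition.

We first bound the noise. By (6) and (7), $|\Delta\Psi-Z|$ is at most the sum of $\binom{|I\cap B|}{k+j+1}$ over all $x$ and all independent sets $I$ of $G^x$. Lemma 1(a) therefore gives

$$\mathbf E|\Delta\Psi-Z|\le2^D\binom b{k+j+1}\gamma_{k+j+1}\le6\cdot2^D\Big(\frac{b\ell}n\Big)^{k+j+1}\mu_n\le6\cdot4^{-D}n^{7\delta k/2+1-j}a_0 .$$

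Since $\delta k\ge4$, this is at most $6\cdot4^{-D}a_0/n$. Each graph $G^x-T$ is distributed as $G_{n-|T|}$, so the errors of $A$ add an expected absolute error of at most

$$3\cdot2^Db^jn^{-2k}\mu_n\le3\cdot4^{-D}n^{5\delta k/2+2-k}a_0\le3\cdot4^{-D}a_0/n .$$

By Markov's inequality, the computed value differs from $Z$ by $a_0/2$ or more with probability at most $18\cdot4^{-D}/n$. If there is no solution, then $Z=0$, and DP accepts with probability at most $180/n$.

Now let $S$ be a solution. The number $r$ of vertices of $R$ with no neighbor in $S$ is binomial with mean $(n-b)2^{-k}\ge n^{0.9}/2$. With probability $1-o(1)$ it is at least $\ell+n2^{-k-1}$. Given these vertices, the graph that they induce is distributed as $G_r$. By (9) and Lemma 1(b), with probability $1-o(1)$,

$$a(S)\ge\tfrac14(2n)^{-k-1}\mu_n\ge a_0 .$$

The coins $y_e^0,y_e^1$ are independent of all the numbers $a(\cdot)$. With probability $2^{-D}$, the $D$ differences in (4) are all nonzero, and they are then independent random signs. With everything else fixed, $Z$ is a multilinear polynomial in these signs. The coefficient of their product is $a(S)$, because no other solution contains all the edges of $S$. This coefficient is the average of $Z$ times the product of the signs. Hence at least one of the $2^D$ sign patterns gives $|Z|\ge a(S)$.

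One repetition thus accepts with probability at least $(1-o(1))4^{-D}$. All of them fail with probability at most $e^{-10+o(1)}$. $\square$

### 4.4. The cost of small variance

Call a nondecreasing integer function $t(n)$ *regular* if it is computable in time $O(n)$ and satisfies $t(2n)\le2t(n)$ for large $n$. Positive integer constants are regular, as is $\lfloor(\lg n)^\alpha\rfloor$ for rational $0<\alpha\le1$.

**THEOREM 4.** *Assume ETH. There are constants $c,t_0>0$ with the following property. If $t$ is regular and $t_0\le t(n)\le\lg n$ for large $n$, then no estimator with accuracy $n^{-t(n)}$ has cost $O(n^{ct(n)})$.*

*Proof.* Put $\delta=\beta/300$ and $c=\delta^4/2000$, and suppose that $A$ is such an estimator. For $n$ a power of two, let

$$k(n)=\lfloor\delta^2t(n/2)/20\rfloor .$$

Take $t_0$ large enough that $k(n)\ge4/\delta$. Regularity gives $k(n)\le3k(n/2)$ and $t(n)\le80k(n)/\delta^2$.

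Given a formula with a large number $m$ of clauses, choose the least power of two $n$ with $\delta k(n)\lg n\ge8m$, and put $k=k(n)$. By minimality,

$$8m\le\delta k\lg n\le25m. \tag{10}$$

The instance of §2 has $b\le8k\,2^{3m/k}\le8k\,n^{3\delta/8}$, so $b\ell\le n^\delta$. For $n-k\le r\le n$, the mean absolute error of $A$ on $G_r$ is at most

$$(n/2)^{-t(n/2)}\mu_n\le n^{-2k}\mu_n .$$

By Lemma 3, DP decides satisfiability with error probability at most $1/10$.

From (10) and $k\le\delta^2\lg n/20$ we get

$$2^{2k^2}\le2^{3\delta m},\qquad b^{5\delta k}\le2^{125\delta m},\qquad n^{ct(n)}\le2^{\delta m}.$$

Constructing the graphs and combining the answers multiplies the cost by a fixed power of $n$. This power is at most $n^{ct(n)}$ if $t_0$ is large. The expected running time is therefore $O(2^{130\delta m})$. Stopping after ten times this bound adds at most $1/10$ to the error probability, and contradicts ETH. $\square$

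Heuristic sampling with $K$ strata expands at most $K$ nodes, each with at most $n$ children. If strata can be computed and compared in time $\tau$, its cost is $(nK\tau)^{O(1)}$. Under the hypotheses of Theorem 4, with $t_0$ enlarged if necessary, an average variance of $n^{-2t}\mu_n^2$ therefore requires $K\tau\ge n^{\Omega(t)}$ for infinitely many $n$, however the stratifier is designed.

### 4.5. Estimators that are usually wrong

Requirement (2) is much weaker than (1). The filter combines so many answers that nearly every evaluation would include a wrong one. Even without the filter, wrong answers could imitate a signal when there is no solution. We therefore use instances that need no filter, and we recover the solution itself so that it can be checked.

Call an instance with blocks of size at most $N$ *$\Lambda$-isolated* if it has exactly one solution and, for $1\le j<k$, any $k-j$ of its blocks contain at most $N^{\Lambda j}$ cliques of order $k-j$.

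The idea is to use $a(S)$ as a fingerprint. Its value depends sensitively on the neighborhood of every vertex of $S$. If we conceal one of these neighborhoods, no estimator is likely to reproduce it.

**LEMMA 5.** *Fix integers $k\ge2$ and $\Lambda\ge1$ and a number $\sigma>0$. Let $A$ have accuracy $n^{-k-1}$ with confidence $\sigma$. There is a procedure that, given an instance with $k$ blocks of size at most $N$, puts $n=N^{8(\Lambda+3)}$ and calls $A$ on $O(\ell^2)$ graphs, each distributed as $G_n$. Its other work multiplies the cost by $O(n^{O(1)})$, with an absolute exponent. If the instance is $\Lambda$-isolated and $N$ is large, it finds the solution with probability bounded away from zero.*

*Proof.* Implied constants may depend on $k$, $\Lambda$, and $\sigma$. Put

$$\theta=\sigma^{2^D}/4,\qquad\eta=n^{-k-3/4}\mu_n,$$

and choose a constant $L$ with $(1-2^{-D})^L\le\theta$. Let $H$ consist of $L$ disjoint copies of the given instance, with corresponding blocks merged. Then $b=O(N)$. In the isolated case, $H$ has exactly $L$ solutions $S_1,\dots,S_L$, and they are disjoint.

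The procedure first chooses an *environment*. This consists of a random graph on $R$ and, for each $v\in B$, two independent uniformly random subsets $\Gamma_v^0,\Gamma_v^1$ of $R$. It then performs $\ell^2$ trials in this environment. A trial chooses $z\in\{0,1\}^B$ uniformly, joins each $v\in B$ to $\Gamma_v^{z_v}$, and tosses the coins inside $B$ afresh. It runs $A$ on the $2^D$ graphs $G^x$, using the same fresh random tape for all of them, and records $z$ and $\Delta A$.

The *cluster* of a trial is the set of trials whose values of $\Delta A$ are within $2\eta$ of its own. For each cluster, the procedure finds the vertices $v$ for which $z_v$ is constant throughout the cluster. If there are fewer than $w$ of them, where $w$ is a constant chosen below, it searches them exhaustively for a solution. We verify in four steps that this works.

*Step 1: Large covers are negligible.* A cover of size $k+j$ meets at most $j$ blocks more than once, and has at most $2j$ vertices in those blocks. Its remaining vertices form a clique. There are therefore at most $2^kL(N^\Lambda b^2)^j$ such covers.

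For $s<b$ we have $\binom n{s+1}\ge\binom ns\,n/(2b)$. Also, $\mathbf E|\chi(S)|a(S)\le2^D\gamma_{|S|}$. Lemma 1(a) now gives

$$\mathbf E|\Delta\Phi-Z|=O(\ell^kn^{-k}\mu_n)\sum_{j\ge1}\Big(\frac{2\ell N^\Lambda b^3}n\Big)^j=O(\ell^{k+1}n^{-k-7/8}\mu_n)=o(\eta). \tag{11}$$

*Step 2: Many trials report the same signal.* Suppose that $W,Y^0,Y^1$ are independent, with $Y^0$ and $Y^1$ identically distributed. Every bounded function $f$ satisfies

$$\mathbf E\,f(W,Y^0)f(W,Y^1)=\mathbf E\big(\mathbf E(f(W,Y^0)\mid W)\big)^2\ge\big(\mathbf Ef(W,Y^0)\big)^2 .$$

Start with the indicator of the event in (2). Apply this inequality once for each pair of blocks, duplicating the coins of the edges of $H$ between them, as in the theory of uniformity norms [9]. It follows that all $2^D$ answers in a trial are accurate with probability at least $\sigma^{2^D}=4\theta$.

Call a trial *good* if $|\Delta A-Z|\le\eta$ and some $\chi(S_i)$ is nonzero. By (9), all the $\Phi(G^x)$ are at most $2\mu_n$ with probability $1-o(1)$, and accurate answers then give $|\Delta A-\Delta\Phi|=o(\eta)$. The $\chi(S_i)$ are independent, and all vanish with probability at most $\theta$. Together with (11), this shows that a trial is good with probability at least $3\theta-o(1)\ge2\theta$.

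The *type* of a good trial consists of the numbers $\chi(S_i)$ and the bits $z_v$ for $v\in S_1\cup\dots\cup S_L$. There are at most $Q=(3\cdot2^k)^L$ types. A type $\pi$ and the environment determine the signal, which we denote by $Z_\pi$.

With probability at least $\theta$, the environment makes a trial good with conditional probability at least $\theta$. Good trials of some one type then have conditional probability at least $\kappa=\theta/Q$. The trials are independent given the environment. Hence, with probability at least $\theta-o(1)$, at least $\kappa\ell^2/2$ good trials share a type.

*Step 3: Signals are rarely imitated.* For a type $\pi$, let $S_\pi$ be the first solution to which it gives a nonzero sign, and let $\pi_v$ be the bit that it gives to $v$. Say that a trial *imitates* $\pi$ if $|\Delta A-Z_\pi|\le3\eta$ although $z_v\ne\pi_v$ for some $v\in S_\pi$. We show that this has probability $O(n^{-1/4})$, over the environment and the trial.

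Fix $\pi$ and $v\in S_\pi$, and condition on a vector $z$ with $z_v\ne\pi_v$. The trial does not use the set $\Gamma=\Gamma_v^{\pi_v}$. Let $U$ consist of the vertices of $R$ that lie outside $\Gamma_{v'}^{\pi_{v'}}$ for every $v'\in S_\pi\setminus\{v\}$. Identifying subsets of $R$ with the graphs that they induce, we have

$$Z_\pi-\Delta A=\pm\,\Phi(U\setminus\Gamma)+C,$$

where $C$ does not involve $\Gamma$. Generate $U\setminus\Gamma$ as the first $X$ vertices of a uniformly random ordering $v_1,v_2,\dots$ of $U$, where $X$ is binomial with parameters $|U|$ and $1/2$. Put $g_i=\Phi(\{v_1,\dots,v_i\})$. Then

$$g_{i+1}-g_i=\Phi(U_i),$$

where $U_i$ is the set of nonneighbors of $v_{i+1}$ among $v_1,\dots,v_i$.

Let $i_0=\lfloor n2^{-k}-n^{2/3}\rfloor$. By Chernoff's bound, except with probability $O(1/n)$, we have $X\ge i_0$ and

$$|U_i|\ge n2^{-k-1}-n^{2/3}\qquad\text{for all } i_0\le i<|U| .$$

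Given $U$, the ordering, and the edges at $v_{i+1}$, the set $U_i$ induces a uniformly random graph. Apply (9) and Lemma 1(b), and take a union bound over $i$. Except with probability $O(\ell^6/n)$, every increment with $i\ge i_0$ is $\Omega(n^{-k-1}\mu_n)$.

Now fix everything except $X$. When the increments are this large, an interval of length $6\eta$ contains $g_i$ for only $O(n^{1/4})$ indices $i\ge i_0$. Each such index is the value of $X$ with probability $O(n^{-1/2})$. This proves the claim. By a union bound, with probability $1-o(1)$ no trial imitates any type.

*Step 4: A cluster reveals a solution.* Choose $w$ with $2^{-w}\le\kappa/4$. The probability that $\kappa\ell^2/2$ or more trials match a given bit pattern on $w$ given vertices is $e^{-\Omega(\ell^2)}$. There are at most $(2b)^w$ choices of vertices and pattern, so with probability $1-o(1)$ none is matched that often.

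With probability at least $\theta-o(1)$, this event and the conclusions of Steps 2 and 3 hold together. Let $\pi$ be the type supplied by Step 2, and take the cluster of a good trial of that type. It contains every good trial of type $\pi$, so fewer than $w$ vertices have constant bits on it. Every trial in the cluster is within $3\eta$ of $Z_\pi$, and hence agrees with $\pi$ on $S_\pi$. The vertices searched therefore include $S_\pi$. $\square$

### 4.6. Isolated instances

It remains to show that isolated instances are hard. We use random deletion in the manner of Valiant and Vazirani [17] and of Dell, Lapinskas, and Meeks [3].

**LEMMA 6.** *Fix integers $k\ge4$ and $\Lambda\ge3$. Let $H$ have a solution, and let its $k$ blocks have size at most $N$, with $N$ large. Each of the following can be produced in time $O(N^{O(1)})$, with an absolute exponent, and with success probability $(\lg N)^{-O(k^2)}$:*

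(a) *a 1-isolated instance with $k^2$ blocks of size at most $N$, whose solution yields a solution of $H$;*

(b) *a $\Lambda$-isolated instance that is an induced subgraph of $H$ and omits at most $k/(\Lambda-1)$ blocks.*

*Proof.* To *thin* a block $B'$, choose $i$ uniformly from $\{1,\dots,\lceil\lg N\rceil+1\}$ and keep each vertex independently with probability $2^{-i}$. Let $P\subseteq B'$ have $r\ge1$ vertices. If $2r\le2^i<4r$, exactly one vertex of $P$ survives with probability at least $1/8$, and more than $8|B'|/r$ vertices of $B'$ survive with probability at most $1/16$. So, with probability $\Omega(1/\lg N)$, exactly one vertex of $P$ survives and the size of the block is divided by at least $r/8$.

A *round* thins every block in turn. If there are $M\ge1$ solutions, each of the following outcomes has probability $\Omega(\lg^{-k}N)$.

1. Exactly one solution survives.
2. Some solution survives, and the product of the block sizes is divided by at least $M/(8+8\ln N)^k$.

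For the first outcome, let $P$ at each step consist of the vertices of the current block that lie in a surviving solution.

For the second, maintain a family of $M_i$ surviving solutions that agree on the first $i$ blocks, starting with $M_0=M$. Let $d_1\ge d_2\ge\cdots$ be the numbers of its members through the vertices of the next block. These sum to $M_i$, so some $r$ has $rd_r\ge M_i/(1+\ln N)$. Let $P$ consist of the first $r$ vertices. Its survivor defines a family with $M_{i+1}\ge d_r$, and the size of the block is divided by at least $M_i/((8+8\ln N)M_{i+1})$. The last family has one member, so the factors telescope.

To obtain (a), perform one round, and suppose that it has the first outcome. Replace each block by $k$ copies. Join two vertices in different new blocks when their originals are equal or adjacent. If $j<k$ new blocks are omitted, every old block is still represented, and exactly one clique meets all the remaining blocks. If $j\ge k$ are omitted, there are at most $N^k\le N^j$ such cliques.

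To obtain (b), perform up to $k$ stages, tossing a coin before each to decide whether to stop. A stage discards a uniformly random set of blocks and performs a round on the rest. Finish with one more round. With probability $(\lg N)^{-O(k^2)}$, the run proceeds as follows.

- As long as omitting some $j\ge1$ blocks leaves more than $N^{\Lambda j}$ cliques meeting all the others, a stage discards such a set and its round has the second outcome.
- When no such set remains, the stages stop and the final round has the first outcome.

A stage that discards $j$ blocks divides the product of the block sizes by at least $N^{(\Lambda-1)j}$. The product starts at no more than $N^k$ and stays at least 1. Hence at most $k/(\Lambda-1)$ blocks are discarded, and $k$ stages suffice. The final round creates no cliques, so the result is $\Lambda$-isolated. $\square$

**THEOREM 7.** *Assume ETH. There are constants $c,t_0>0$ such that, for every fixed integer $t\ge t_0$ and every fixed $\sigma>0$, no estimator having accuracy $n^{-t}$ with confidence $\sigma$ has cost $O(n^{c\sqrt t})$. Under Gap-ETH, the same holds with $O(n^{ct})$.*

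*Proof.* Suppose that such an estimator has cost $O(n^C)$. Convert a formula with $m$ clauses into an instance with $k$ blocks, and put $N=8^{\lceil m/k\rceil}$.

For the first statement, take $k=\lfloor\sqrt{t-1}\rfloor$, so that $k^2+1\le t$. Apply Lemma 6(a) and then Lemma 5. A successful attempt yields a satisfying assignment.

For the second, take $k=t-1$ and $\Lambda=\lceil2/\rho\rceil+1$. Apply Lemma 6(b) and then Lemma 5. A successful attempt yields an assignment that satisfies all but $\rho k/2$ groups of clauses. For $m\ge k$, it violates at most $\rho m$ clauses.

In either case, abandon any attempt that produces an empty block or fewer than two blocks. Accept only after checking the assignment, so that a negative input is never accepted. For a satisfiable formula, $m^{O(k^2)}$ attempts give success with probability at least $9/10$.

On every input, the graphs given to the estimator are uniformly random and have order $N^{O(1)}$. The expected time is therefore

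$$O\big(m^{O(k^2)}\,2^{C_0(C+1)m/k}\big),$$

where $C_0$ is absolute in the first case and depends only on $\rho$ in the second. If $C_0(C+1)<\beta k$, truncating the computation contradicts the hypothesis. This inequality holds for the stated costs when $c$ is small and $t_0$ is large. $\square$

**COROLLARY 8.** *For every constant $t$, accuracy $n^{-t}$ is attainable in polynomial time. Under ETH, no single estimator of polynomial cost attains a relative error below every power of $1/n$, even on a positive constant fraction of the graphs.*

*Proof.* The first claim is part of Theorem 2. An estimator violating the second would contradict Theorem 7 for a sufficiently large $t$. $\square$

## 5. Conclusions

Under ETH, polynomial time buys $\Theta(\lg n)$ correct leading digits of the size of Chen's random backtrack tree, out of $\Theta(\lg^2 n)$ digits in all. Better stratifiers, or entirely different methods, may reduce the exponent of $1/\epsilon$ in the cost. Theorem 2 lowers it from 2 toward $2\omega/3$ for $\epsilon=n^{-t}$ with large fixed $t$. Theorem 4 shows, under the same hypothesis, that it cannot approach zero.

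Two gaps remain. We have not determined the best exponent, and our lower bound on it is small. Also, for estimators that are usually wrong, our bound has the right order only under Gap-ETH. Under ETH alone, the exponent of $n$ lies between $\Omega(\sqrt t)$ and $O(t)$.

## Appendix

*Proof of Lemma 1.* Let $e_i=\binom ni2^{-\binom i2}$, so that $\mu_n=\sum_ie_i$. For $\ell\le i<n$,

$$\frac{e_{i+1}}{e_i}=\frac{(n-i)2^{-i}}{i+1}\le\frac1{\ell+1}.$$

Consequently, for $1\le\lambda\le2$ and $\ell\ge3$,

$$\sum_i\lambda^ie_i\le2\lambda^\ell\sum_{i\le\ell}e_i. \tag{12}$$

(a) Double counting gives $\binom ns\gamma_s=\sum_i\binom ise_i$. The binomial theorem gives $\binom is\le\ell^s(1+1/\ell)^i$. By (12), the sum is at most $2(1+1/\ell)^\ell\ell^s\mu_n\le6\ell^s\mu_n$.

(b) For $i\le\ell$ we have $\binom ri/\binom ni\ge((r-\ell)/n)^\ell$. Multiply by $e_i$, sum over these $i$, and use (12) with $\lambda=1$.

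(c) For $s\le\ell$, combine (a) with $\binom ns\ge(n/\ell)^s$. For $s>\ell$, ignoring the edges among the added vertices gives

$$\gamma_s\le2^{-\binom s2}(1+2^{-s})^n\le2\cdot2^{-\binom s2}.$$

Thus $u_s\le4e_s$, and the claim follows by summation.

(d) The lower bound follows from $\mu_n\ge e_\ell\ge(n/\ell)^\ell2^{-\ell^2/2}$. The upper bound follows from (12) with $\lambda=1$. $\square$
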